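# Solving the Knapsack Problem with a Fixed Number of Variables in Sublinearly Many Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Hirschberg and Wong solved the two-variable knapsack problem with $s$-bit data in $O(s)$ arithmetic operations, and Eisenbrand obtained the same bound for any fixed number of variables. This matches the Euclidean algorithm. We show that, for every fixed number of variables, $O(s/\log s)$ operations on integers of $O(s)$ bits suffice, and that $O(\sqrt s)$ operations suffice if integers of $2^{O(\sqrt s)}$ bits are allowed. The operations are addition, subtraction, multiplication, integer division and comparison, each at unit cost. For integer programs in fixed dimension with $m$ constraints, both bounds hold in expectation with an additional term $O(m)$. With fixed numbers of variables and constraints, we also obtain time $O(s/\log s)$ on a CRCW PRAM with polynomially many processors. No improvement in sequential bit complexity is claimed.

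KEY WORDS AND PHRASES: knapsack problem, integer optimization, arithmetic complexity, basis reduction, parallel algorithm

## 1. Introduction

We study the problem

$$\text{maximize } \sum_{i=1}^n c_ix_i\quad\text{subject to}\quad \sum_{i=1}^n a_ix_i\le b,\quad x_i \text{ nonnegative integers}. \tag{1}$$

The data are positive reals, and $n\ge2$ is fixed. Let $B$ be the second largest of the ratios $b/a_i$, and put $s=\lceil\log_2(B+4)\rceil$. For rational data, $s$ is at most a constant times the input length.

Hirschberg and Wong [11] solved the case $n=2$ in $O(\log b_{\max})$ iterations of a few arithmetic operations each, where $b_{\max}\ge B$ is one of the two ratios. Their conjecture that every fixed $n$ admits a polynomial algorithm was proved by Lenstra [14]. For integer programs in fixed dimension with $m$ constraints and $s$-bit coefficients, Eisenbrand [6] obtained $O(s)$ operations when $m$ is fixed and an expected $O(m+s\log m)$ in general. Eisenbrand and Laue [7] obtained $O(m+s)$ in the plane. Recent work such as [15] improves the dependence on $n$. We know of no earlier bound that is sublinear in $s$, even for $n=2$.

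We prove the following for every fixed $n$.

1. Problem (1) can be solved in $O(\sqrt s)$ operations, using integers of $2^{O(\sqrt s)}$ bits.
2. It can be solved in $O(s/\log s)$ operations, all but a bounded number of which act on integers of $O(s)$ bits. This is the operand length used in [6, 7, 11].
3. Both bounds hold for integer programs with $s$-bit coefficients and variable bounds. For $m$ constraints one adds $O(m\log s)$ operations, or an expected $O(m)$ with random sampling.
4. For fixed $m$, such programs can be solved in time $O(s/\log s)$ on a CRCW PRAM with polynomially many processors. This result makes no unit-cost assumption about long numbers.

An *operation* is an addition, subtraction, multiplication, comparison, or evaluation of $\lfloor x/y\rfloor$. Fractions are kept as pairs and are not reduced. Real inputs are handled exactly, as in [11]. Implied constants depend only on $n$, and bounds on operand length do not count indices of constraints.

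Sections 2 and 3 reduce (1) to about $s/k$ lattice problems with $O(k)$-bit data, for any chosen $k$. Section 4 shows that after $O(k)$ preparatory operations, each of these takes a bounded number of operations. The total is $O(s/k+k)$.

Several ingredients come from earlier work. Processing leading digits in blocks goes back to Lehmer [13], and gradual basis reduction is developed in [19]. For the greatest common divisor, Chor and Goldreich [2] obtained parallel time $O(s/\log s)$, and an $O(s/\log s)$ operation bound is attributed to Bshouty (see [16]). Section 3 follows the branching method of [14] and the moving objective hyperplane of [6]. Shamir [20] demonstrated the power of division on very long integers. We use the powering device of [1], and high powers are used to isolate a maximum in [4]. Our main addition is to imitate the integer grid by roots of unity, which turns an exhaustive search into a bounded number of divisions.

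## 2. Preliminary Algorithms

A *form* is a positive definite rational quadratic form $Q$, identified with its symmetric matrix. A *basis* is a basis $U=(u_1,\dots,u_n)$ of $\mathbb Z^n$. Its *defect* is

$$\operatorname{def}(U,Q)=\frac{Q(u_1)\cdots Q(u_n)}{\det Q}.$$

We call $U$ *reduced* if its defect is at most $2^{n(n-1)/2}$ and $Q(u_1)\le 2Q(x)$ for every nonzero integer vector $x$. Both conditions are unchanged by scaling $Q$. The symbol $\|\cdot\|$ denotes the maximum norm.

LEMMA 1.

(a) *If $\operatorname{def}(U,Q)\le\Delta$, then $Q(\sum_jx_ju_j)\ge x_i^2Q(u_i)/\Delta$ for all $x$ and $i$.*

(b) *If $Q\le Q'\le\lambda Q$, then $\operatorname{def}(U,Q')\le\lambda^n\operatorname{def}(U,Q)$.*

(c) *If the entries of $Q$ have $O(\ell)$ bits, then its eigenvalues lie between $2^{-O(\ell)}$ and $2^{O(\ell)}$, and every reduced basis has $O(\ell)$-bit entries. There is also a basis with $O(\ell)$-bit entries whose first vector minimizes $Q$ on $\mathbb Z^n\setminus\{0\}$.*

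PROOF. By Hadamard's inequality, the squared $Q$-distance from $u_i$ to the span of the other basis vectors is at least $\det Q/\prod_{j\ne i}Q(u_j)$. This gives (a). Part (b) follows from $\det Q'\ge\det Q$.

For (c), clear denominators. The largest eigenvalue is at most $2^{O(\ell)}$ and the determinant is at least 1, which bounds the smallest eigenvalue. For a reduced basis, each $Q(u_i)$ is at least 1 and their product is at most $2^{O(\ell)}$. Hence $\|u_i\|\le2^{O(\ell)}$.

A minimizing vector $x$ is primitive and obeys the same bound. Extend it by unit vectors to $n$ independent vectors. By the Hermite normal form, there is a basis starting with $x$ whose members are combinations of these vectors with coefficients in $[0,1]$. Its entries are at most $\|x\|+1$ in absolute value. □

A *short problem of size $\ell$* is the following. Given an integer form $G$ in at most $n$ variables, with entries at most $2^\ell$ in absolute value, find a unimodular matrix with $O(\ell)$-bit entries whose first column minimizes $G$ over the nonzero integer vectors. By Lemma 1(c), a solution exists.

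Fix integers $s\ge2$ and $1\le k\le s$. A *step* is either an operation on integers of $O(s)$ bits or the solution of one short problem of size $O(k)$. We count steps until Section 4.

The first algorithm repairs a basis that is not far from reduced.

ALGORITHM 1

Given a form $Q$ and a basis $U$.

1. Put $\Delta=\lceil\operatorname{def}(U,Q)\rceil$, $\mu=\min_iQ(u_i)$, and $I=\{i:Q(u_i)\le\Delta\mu\}$.
2. Let $G$ be the Gram matrix of $(u_i)_{i\in I}$ under $Q$. Put $\theta=3n^2\Delta/\mu$ and $\widetilde G=\lfloor\theta G\rfloor$, rounding entrywise.
3. Solve the short problem for $\widetilde G$ and apply the resulting matrix to $(u_i)_{i\in I}$. Renumber the basis so that the vector given by the first column is $u_1$. Halt if $n=1$.
4. Apply the algorithm to the standard basis of $\mathbb Z^{n-1}$ and the form
$$Q'(x_2,\dots,x_n)=\min_{\tau\in\mathbb R}Q(\tau u_1+x_2u_2+\dots+x_nu_n).$$
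Transform $u_2,\dots,u_n$ accordingly.
5. Subtract from each of $u_2,\dots,u_n$ the integer multiple of $u_1$ that makes its $Q$-value least.

THEOREM 1. *If $Q$ and $U$ have $O(s)$-bit entries and $\operatorname{def}(U,Q)\le2^{O(k)}$, then Algorithm 1 finds a reduced basis in $O(1)$ steps.*

PROOF. A shortest nonzero vector has $Q$-value at most $\mu$. By Lemma 1(a), its coefficients outside $I$ vanish. The same lemma gives $G(x)\ge\mu\|x\|^2/\Delta$, so

$$|\widetilde G(x)-\theta G(x)|\le n^2\|x\|^2\le\theta G(x)/3 .$$

Thus $\widetilde G$ is positive definite, and after line 3 the value $Q(u_1)$ is at most twice the minimum. The entries of $\widetilde G$ are $O(\Delta^2)$, so the short problem has size $O(k)$.

The vectors changed in line 3 have $Q$-values at most $2^{O(k)}\mu$, so the defect is still at most $2^{O(k)}$. We have $\det Q'=\det Q/Q(u_1)$, and the diagonal entries of $Q'$ are at most $Q(u_2),\dots,Q(u_n)$, respectively. The recursive call therefore satisfies the hypothesis.

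Let $u_i'\in\mathbb Z^{n-1}$, $i\ge2$, be the vectors it returns. After line 5,

$$Q(u_i)\le Q'(u_i')+Q(u_1)/4\le Q'(u_i')+Q(u_i)/2 .$$

Hence $Q(u_i)\le2Q'(u_i')$. By induction the final defect is at most $2^{n-1}2^{(n-1)(n-2)/2}=2^{n(n-1)/2}$.

There are $n$ short problems and a bounded number of operations, so all numbers have $O(s)$ bits. □

The second algorithm carries a reduced basis from one form to another.

ALGORITHM 2

Given forms $Q,Q'$, a positive integer $t$ with $2^{-t}Q\le Q'\le2^tQ$, and a basis reduced for $Q$.

1. For $i=0,1,\dots,r$, where $r=\lceil2t/k\rceil$, apply Algorithm 1 to the current basis and the form $Q^{(i)}=2^tQ+2^{ik}Q'$.
2. Apply Algorithm 1 to the current basis and $Q'$.

THEOREM 2. *If $Q,Q'$ have $O(s)$-bit entries and $t=O(s)$, then Algorithm 2 finds a basis reduced for $Q'$ in $O(t/k+\log s)$ steps.*

PROOF. We have

$$2^tQ\le Q^{(0)}\le2^{t+1}Q,\qquad Q^{(i)}\le Q^{(i+1)}\le2^kQ^{(i)},\qquad 2^{rk}Q'\le Q^{(r)}\le2^{rk+1}Q'.$$

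By Lemma 1(b), each call starts with defect at most $2^{O(k)}$. Every form has $O(s)$-bit entries, and by Lemma 1(c) so does every basis passed to the next call. Theorem 1 therefore applies to each call. Computing $2^t$ and $2^k$ takes $O(\log s)$ operations. □

*Remark.* The standard basis is reduced for $\sum x_i^2$. Starting there and using Lemma 1(c), we can find a reduced basis for any form with $O(s)$-bit entries in $O(s/k+\log s)$ steps.

This speeds up the construction of Frank and Tardos [9], which we shall use to remove real coefficients.

COROLLARY 1. *Let $d$ be fixed, $w\in\mathbb R^d$, and let $N\le2^{O(s)}$ be a positive integer. With $O(s/k+\log s)$ steps and $O(1)$ operations on reals, one can find an integer vector $\bar w$ with $O(s)$-bit entries such that $w\cdot z$ and $\bar w\cdot z$ have the same sign for all integer $z$ with $\|z\|_1\le N$.*

PROOF. If $w=0$, take $\bar w=0$. Otherwise put $\alpha=w/\|w\|$, $K=9dN$ and $M=K^{d+1}$. Consider the form

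$$Q(q,p)=q^2+\sum_{i=1}^d\bigl(q\lfloor M\alpha_i\rfloor-Mp_i\bigr)^2 .$$

By Dirichlet's theorem, some integer pair $(q,p)$ has $1\le q\le K^d$ and $\|q\alpha-p\|\le1/K$. Its $Q$-value is at most $(4d+1)K^{2d}$. The first vector $(q,p)$ of a reduced basis therefore has $Q$-value at most $(4dK^d)^2$. It follows that

$$|q|\le4dK^d,\qquad \|q\alpha-p\|\le 8d/K<1/N .$$

In particular $q\ne0$, and we may assume $q>0$.

The vector $w'=q\alpha-p$ vanishes wherever $\alpha_i\in\{0,\pm1\}$, so it has smaller support than $w$. For the vectors $z$ in question, $|w'\cdot z|<1$. Thus $w\cdot z$ has the sign of $p\cdot z$ when that is nonzero, and otherwise the sign of $w'\cdot z$. Find $\bar w'$ recursively and take $\bar w=(N\|\bar w'\|+1)p+\bar w'$. There are at most $d$ rounds. □

## 3. The Knapsack Problem

We treat a general problem with integer data first, and then reduce (1) to it.

*Problem 1.* Given an integer $m\times n$ matrix $A$, $m\ge1$, and integer vectors $h,c$, all with entries at most $2^s$ in absolute value. Maximize $c\cdot x$ subject to $Ax\le h$, $\|x\|\le2^s$ and $x\in\mathbb Z^n$, or report infeasibility.

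For a convex body $K$, write $w_K(u)=\max_{x,y\in K}u\cdot(x-y)$. We use two known results.

- *Flatness theorem* (see [12]). There is an integer $\omega\ge1$, depending only on $n$, such that every convex body without an integer point has $w_K(u)\le\omega$ for some nonzero integer vector $u$.
- *Linear programming* [18]. In fixed dimension, a bounded linear program with $O(m)$ constraints and $O(s)$-bit data can be found infeasible, or solved with an optimal vertex as output, in $O(m)$ operations on $O(s)$-bit numbers.

The next lemma is a version of the simplex construction in [14].

LEMMA 2. *Let $K$ be a full-dimensional polytope given by $O(m)$ inequalities with $O(s)$-bit data. In $O(m)$ steps one can find a form $Q$ with $O(s)$-bit entries such that*

$$Q(u)/n\le w_K(u)^2\le4^{n+1}Q(u)\quad\text{for all }u. \tag{2}$$

PROOF. Choose a vertex $v_0$. For $i=1,\dots,n$, take a nonzero linear function $\phi_i$ vanishing on $d_1,\dots,d_{i-1}$. By two linear programs, find a vertex $v_i$ maximizing $|\phi_i(x-v_0)|$ on $K$, and put $d_i=v_i-v_0$. The $d_i$ are independent.

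For $x\in K$, write $x-v_0=\sum\alpha_id_i$. Applying $\phi_i$ gives $|\alpha_i|\le1+\sum_{j>i}|\alpha_j|$, so $|\alpha_i|\le2^{n-i}$. Hence

$$\max_i|u\cdot d_i|\le w_K(u)\le2^{n+1}\max_i|u\cdot d_i| .$$

Take $Q(u)=\sum_i(u\cdot d_i)^2$. □

Algorithm 3 examines an increasing sequence of polytopes $K_j$. To *test* $j$ is to compute the form $Q_j$ of Lemma 2 for $K_j$, and then a reduced basis $U_j$ by Algorithm 2. We call $j$ *thin* if the first vector $u$ of $U_j$ satisfies $Q_j(u)\le2n\omega^2$, and *thick* otherwise. The bounds on the variables are included in the system $Ax\le h$.

ALGORITHM 3

Given an integer system $Ax\le h$ with bounded solution set, and an integer objective $c$.

1. If the system has no real solution, report infeasibility. Otherwise, if $n=0$, return the only point. If $c=0$, replace it by a unit vector.
2. Let $P=\{x:Ax\le h+\frac12\mathbf 1\}$, and let $p$ be a vertex maximizing $c$ on $P$. Define $K_j=\{x\in P:c\cdot x\ge c\cdot p-2^j\}$. Choose a power of two $J=O(s)$ with $K_J=P$.
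3. Test $0$ and $J$, starting from the standard basis. If $J$ is thin, put $i=j=J$. Otherwise put $i=0$ and $j=J$.
4. While $j-i>1$, test $(i+j)/2$, starting from $Q_i$ and $U_i$. This midpoint replaces $i$ if it is thin, and replaces $j$ if it is thick.
5. Write $U_i=(u_1,\dots,u_n)$ and change to the variables $y_l=u_l\cdot x$. For each integer in the range of $y_1$ on $K_j$, fix $y_1$ at that value in $Ax\le h$ and solve recursively. Return the best solution found, or report that there is none.

THEOREM 3. *Algorithm 3 solves Problem 1 in $O(m\log s+\log^2s+s/k)$ steps.*

PROOF. The polytope $P$ has the same integer points as the given system. It is full-dimensional, and so is every $K_j$. Its vertices have $O(s)$ bits, so $J$ exists.

Write $w_j$ for $w_{K_j}$. For $i\le j$, convexity gives $K_i\subseteq K_j\subseteq p+2^{j-i}(K_i-p)$. Thus

$$w_i\le w_j\le2^{j-i}w_i. \tag{3}$$

If $j$ is thick, then (2) and the definition of a reduced basis give $w_j(u)>\omega$ for every nonzero integer $u$. So $K_j$ contains an integer point, and therefore contains every optimal integer point. The index 0 is thin, because $w_0(c)\le1$.

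On reaching line 5, then, $i$ is thin, $j-i\le1$, and either $j$ is thick or $K_j=P$. In both cases $K_j$ contains all optimal integer points. By (2) and (3), $w_j(u_1)=O(1)$. The change of variables is unimodular. Hence the algorithm is correct and makes $O(1)$ recursive calls.

There are $O(\log s)$ tests, and constructing each form takes $O(m+\log s)$ steps. The two calls of Algorithm 2 in line 3 have $t=O(s)$. By (2) and (3), a call in line 4 can use $t=O(j-i)$. Since $j-i$ is halved each time, the values of $t$ sum to $O(s)$. Theorem 2 now gives the stated bound, apart from the recursive calls.

By Lemma 1(c), $U_i$ and its inverse have $O(s)$-bit entries, and so do the subproblems. The recursion has depth $n$ and bounded branching, so it contributes only a constant factor. □

Clarkson's sampling method [3] removes the factor $\log s$ from the first term.

COROLLARY 2. *A randomized algorithm that is always correct solves Problem 1 in an expected $O(m+\log^2s+s/k)$ steps, a random choice of a constraint counting as one step.*

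PROOF. Replace $c$ by $M^nc+(1,M,\dots,M^{n-1})$, where $M=2^{s+2}$. This preserves strict comparisons and breaks all ties among the integer points of the box $\|x\|\le2^s$. The box is retained in every subproblem.

Doignon's theorem [5] states that a finite family of convex sets has a common integer point if every subfamily of at most $\delta=2^n$ sets has one. Hence every set of constraints has a subset of at most $\delta$ members with the same outcome, namely the same optimum or infeasibility.

Start with $V=\emptyset$. In each round, choose a random set $S$ of $r=\lceil\sqrt m\rceil$ constraints and solve $V\cup S$. Stop if this is infeasible or if its optimum violates no constraint. Otherwise add the violated constraints to $V$, provided that there are at most $2\delta m/r$ of them.

In any set of $r+1$ constraints adjoined to $V$, at most $\delta$ members change the outcome when removed. So the expected number of violated constraints is at most $\delta(m-r)/(r+1)$. Each round therefore stops or enlarges $V$ with probability at least $1/2$.

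Fix at most $\delta$ constraints that determine the outcome of the whole problem. Every enlargement adds a new one of these, since otherwise the current point would be the optimum of the whole problem. Thus the expected number of rounds is $O(1)$, and $|V\cup S|=O(\sqrt m)$ throughout. Apply Theorem 3 and the inequality $\sqrt m\log s\le m+\log^2s$. □

THEOREM 4. *With $s=\lceil\log_2(B+4)\rceil$, problem (1) can be solved in $O(\log^2s+s/k)$ steps and $O(1)$ operations on reals.*

PROOF. Let $a_1$ be the least weight. Every feasible point has $x_j\le B$ for $j\ge2$. Every optimal point has $x_1=\lfloor(b-\sum_{j\ge2}a_jx_j)/a_1\rfloor$. Substitute

$$y_1=x_1+\sum_{j\ge2}\lfloor a_j/a_1\rfloor x_j-\lfloor b/a_1\rfloor,\qquad y_j=x_j\quad(j\ge2).$$

This is a bijection of $\mathbb Z^n$. At an optimum, with braces denoting fractional parts,

$$y_1=\Bigl\lfloor\{b/a_1\}-\sum_{j\ge2}\{a_j/a_1\}x_j\Bigr\rfloor .$$

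We may therefore impose $\|y\|\le R=n(\lfloor B\rfloor+1)$.

Each of the $n+1$ constraints of (1) is a sign condition on a linear function of $(y,1)$. A comparison of objective values is a sign condition on a linear function of $y-y'$. Apply Corollary 1, with $N=2nR$, to these $n+2$ functions. The result is an equivalent instance of Problem 1 with a bounded number of constraints and $O(s)$-bit data. Theorem 3 completes the proof. □

## 4. A Faster Algorithm for Short Problems

Tabulating all short problems of size $O(k)$ takes $2^{O(k)}$ operations. We now reduce the preparation to $O(k)$ operations. It is convenient to solve a more general problem, in which $d$ and $e$ are constants.

*Problem 2.* Given $F\in\mathbb Z[x_1,\dots,x_d]$ of degree at most $e$, with coefficients at most $H=2^\ell$ in absolute value, $\ell\ge1$, and satisfying $F(x)\ge\sum x_i^2$ for all real $x$. Find a minimizer of $F$ on $\mathbb Z^d$.

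To break ties, put

$$R=2H,\qquad W=4R(3R)^d,\qquad E(x)=WF(x)+\sum_{i=1}^d(3R)^{i-1}x_i .$$

The last sum has absolute value at most $W\|x\|/(4R)$. It takes distinct values at the integer points of the cube $\|x\|\le R$. This cube contains all integer minimizers of $F$, since $F(0)\le H$. Thus $E$ has a unique minimizer $x^*$ among the integer points of the cube, and $x^*$ solves Problem 2. Moreover, for real $x$ with $\|x\|\ge R$,

$$E(x)\ge W\|x\|^2/2\ge WH+1\ge E(x^*)+1. \tag{4}$$

Let $L\ge4(R+1)$ be a power of two, and let $\rho$ be a positive integer within 1 of $L/(4\pi)$. For $z=(z_1,\dots,z_d)$, put

$$\xi_i(z)=\rho\,(z_i+z_i^{L-1}),\qquad \xi=(\xi_1,\dots,\xi_d).$$

For positive integers $C$ and $N$, define the integer polynomials

$$g=C-E(\xi),\qquad f_0=g^N,\qquad f_i=\xi_i\,g^N\quad(1\le i\le d).$$

Let $S_i$ be the average of $f_i(z)$ over all $d$-tuples $z$ of $L$th roots of unity.

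LEMMA 3. *One can choose $L,C,N\le2^{O(\ell)}$, independently of $F$, so that $S_0>0$ and $|S_i/S_0-x_i^*|<1/2$ for $i=1,\dots,d$.*

PROOF. At roots of unity, $\xi_i$ takes exactly the values

$$\eta(u)=2\rho\sin(2\pi u/L),\qquad u\in\mathbb Z,\quad |u|\le L/4 .$$

These increase with $u$. For $|u|\le R+1$,

$$|\eta(u)-u|=O(R/L+R^3/L^2).$$

Apply $\eta$ to vectors coordinatewise. The gradient of $E$ is bounded by $2^{O(\ell)}$ on the cube of radius $R+1$. We can therefore choose $L\le2^{O(\ell)}$ so that

- $|\eta(u)-u|\le1/4$ for all integers $|u|\le R+1$, and
- $|E(\eta(x))-E(x)|\le1/4$ for all integer vectors with $\|x\|\le R$.

Put $\hat x=\eta(x^*)$. Then $E(\hat x)\le E(x^*)+1/4$. Every other point $\eta(x)$ has $E(\eta(x))\ge E(x^*)+3/4$. For $\|x\|\le R$ this follows from the uniqueness of $x^*$. For $\|x\|\ge R+1$ it follows from (4), because then $\|\eta(x)\|\ge R$.

Choose $C\le2^{O(\ell)}$ exceeding $|E|$ on the cube of radius $2\rho$, for every admissible $F$. At roots of unity we then have $0<g<2C$. So $S_0>0$, and $S_i/S_0$ is a weighted mean of $\xi_i(z)$ with weights $g(z)^N$.

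At least one tuple has $\xi(z)=\hat x$. Relative to its weight, any tuple with $\xi(z)\ne\hat x$ has weight at most $(1-1/(4C))^N$. For $N=4CL^{d+2}$, this is less than $L^{-d-2}$. There are $L^d$ tuples, and $|\xi_i(z)-\hat x_i|\le4\rho\le L$. Hence

$$|S_i/S_0-x_i^*|\le1/L+1/4<1/2 .\qquad\square$$

It remains to compute the averages without forming their terms. Each $f_i$ has total degree at most $D=(eN+1)L$, and the absolute values of its coefficients sum to at most $2^{O(\ell N)}$. Choose an upper bound $Y_0\ge4$ for these sums, independent of $F$, of the form $2^{2^r}$ with $r=O(\ell)$. Put

$$Y_j=Y_{j-1}^{D+2}\quad(1\le j\le d+1),\qquad Y=(Y_1,\dots,Y_d),\qquad Z=Y_{d+1}.$$

Write $\operatorname{rem}(a,q)=a-q\lfloor(2a+q)/(2q)\rfloor$ for the residue of $a$ modulo $q$ in $[-q/2,q/2)$.

ALGORITHM 4

*Preparation.* Given $\ell$, compute $R,W,L,\rho,C,N$, the numbers $Y_j$, $Y_j^L$ and $\xi_j(Y)$ for $1\le j\le d$, and the numbers $Z$ and $Z^N$.

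*Solution.* Given $F$:

1. Compute $\gamma=C-E(\xi(Y))$.
2. Put $T_0=\operatorname{rem}(Z^N,Z-\gamma)$, and $T_i=\xi_i(Y)T_0$ for $1\le i\le d$.
3. For $j=d,d-1,\dots,1$, replace each of $T_0,\dots,T_d$ according to
$$T_i\leftarrow\operatorname{rem}\bigl(\operatorname{rem}(T_i,Y_j^L-1),\,Y_j\bigr).$$
4. Return the integers nearest to $T_1/T_0,\dots,T_d/T_0$.

THEOREM 5. *The preparation in Algorithm 4 takes $O(\ell)$ operations. After it, each instance of Problem 2 is solved in $O(1)$ operations. All integers used have $2^{O(\ell)}$ bits.*

The proof rests on the following description of line 3.

LEMMA 4. *Let $j\le d$, and let $f\in\mathbb Z[z_1,\dots,z_j]$ have total degree at most $D$ and coefficients whose absolute values sum to at most $Y_0$. Let $\bar f(z_1,\dots,z_{j-1})$ be its average over the $L$th roots of unity $z_j$. Then $\bar f$ is an integer polynomial obeying the same two bounds, and*

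$$\bar f(Y_1,\dots,Y_{j-1})=\operatorname{rem}\bigl(\operatorname{rem}(f(Y_1,\dots,Y_j),Y_j^L-1),\,Y_j\bigr).$$

PROOF. Reduce the exponents of $z_j$ modulo $L$, obtaining $\sum_{t=0}^{L-1}p_t(z_1,\dots,z_{j-1})z_j^t$. Then $\bar f=p_0$, which proves the first assertion. The integers $P_t=p_t(Y_1,\dots,Y_{j-1})$ satisfy

$$\sum_t|P_t|\le Y_0Y_{j-1}^D\le Y_j/4 .$$

The number $\sum_tP_tY_j^t$ is congruent to $f(Y_1,\dots,Y_j)$ modulo $Y_j^L-1$. Its absolute value is at most $Y_j^L/4<(Y_j^L-1)/2$, so it equals the inner remainder. Since $|P_0|\le Y_j/4$, the outer remainder is $P_0$. □

PROOF OF THEOREM 5. Line 1 gives $\gamma=g(Y)$. Since $\gamma$ is an integer,

$$|\gamma|\le|\gamma|^N=|f_0(Y)|\le Y_0Y_d^D\le Z/4 .$$

Hence $|\gamma^N|<(Z-\gamma)/2$. Also $Z^N\equiv\gamma^N\pmod{Z-\gamma}$. So line 2 gives $T_i=f_i(Y)$ for $0\le i\le d$. By Lemma 4, line 3 ends with $T_i=S_i$. By Lemma 3, line 4 returns $x^*$. These lines take $O(1)$ operations, because $E$ has bounded degree and a bounded number of terms.

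The preparation computes a bounded number of powers with exponents at most $2^{O(\ell)}$. Each takes $O(\ell)$ operations by repeated squaring, and the results have $2^{O(\ell)}$ bits. To find $\rho$ we need $O(\ell)$ bits of $\pi$. These are given by $O(\ell)$ terms of

$$\frac\pi2=\sum_{j\ge0}\frac{j!}{1\cdot3\cdots(2j+1)},$$

in which each term is less than half the preceding one. □

COROLLARY 3. *After $O(k)$ preparatory operations, each short problem of size $O(k)$ can be solved in $O(1)$ operations. All integers used have $2^{O(k)}$ bits.*

PROOF. Let $G$ be the form, and let $\nu\le G_{11}$ be its minimum over nonzero integer vectors. By Lemma 1(c), some solution $V^0$ has the sum of its squared entries below a bound $M=2^{O(k)}$ that does not depend on $G$. Changing the sign of a column if necessary, we may assume $\det V^0=1$.

For a matrix $V$ of unknowns with first column $v$, put

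$$F(V)=M(G_{11}+1)(\det V-1)^2+M\,G(v)+\sum_{i,j}V_{ij}^2 .$$

This is an instance of Problem 2 with $\ell=O(k)$, $d\le n^2$ and $e\le2n$. We prepare once for each of the $n$ possible orders of $G$.

Since $F(V^0)<M(\nu+1)$, every integer minimizer has determinant 1, satisfies $G(v)=\nu$, and has $O(k)$-bit entries. □

We can now state the main result.

THEOREM 6. *Fix $n$, and let $s\ge2$ and $1\le k\le s$. Using integers of $O(s)+2^{O(k)}$ bits, one can solve*

(a) *problem (1), with $s=\lceil\log_2(B+4)\rceil$, deterministically in $O(s/k+k)$ operations, together with $O(1)$ operations on reals;*

(b) *Problem 1 deterministically in $O(m\log s+s/k+k)$ operations;*

(c) *Problem 1 in an expected $O(m+s/k+k)$ operations, by a randomized algorithm that is always correct.*

PROOF. Carry out the preparation of Corollary 3 once. Every step then costs $O(1)$ operations. Apply Theorem 4, Theorem 3 and Corollary 2, respectively. The term $\log^2s$ is absorbed because $s/k+k\ge2\sqrt s$. In (a), the number $s$ itself is found from $\lceil B\rceil$ in $O(\log s)$ operations, by repeated squaring and bisection of the exponent. □

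COROLLARY 4. *In each part of Theorem 6, the term $s/k+k$ can be replaced by $s/\log s$, with integers of $O(s)$ bits, or by $\sqrt s$, with integers of $2^{O(\sqrt s)}$ bits. In particular, if operand length is unrestricted, the two-variable knapsack problem can be solved in $O(\sqrt{\log(b_{\max}+2)})$ operations.*

PROOF. For the first bound, take $k=\max(1,\lfloor\varepsilon\log_2s\rfloor)$, with $\varepsilon>0$ small enough in terms of $n$. For the second, take $k=\lceil\sqrt s\rceil$. □

The saving of a factor $\log s$ also holds for parallel time, where long arithmetic is no longer free.

THEOREM 7. *For fixed $n$ and $m$, Problem 1 can be solved in time $O(s/\log s)$ on a CRCW PRAM with $s^{O(1)}$ processors and words of $O(\log s)$ bits.*

PROOF. We use two facts from [10]. Arithmetic on $O(s)$-bit integers, including division, is in uniform $\mathrm{TC}^0$, and so takes time $O(\log s)$ with $s^{O(1)}$ processors. On integers of $(\log s)^{O(1)}$ bits, it has uniform constant-depth Boolean circuits of size $s^{O(1)}$, and so takes constant time.

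A short problem of size $O(\log s)$ can be solved in constant time. There are $s^{O(1)}$ candidate matrices. Evaluate all of them at once, discard those that are not unimodular, and select a best one by comparing all pairs.

Next consider a short problem of size $O(\log^2s)$. Run Algorithm 2 from the standard basis with $k=\lceil\log_2s\rceil$. It finds a reduced basis using $O(\log s)$ operations on $O(\log^2s)$-bit integers and $O(\log s)$ short problems of size $O(\log s)$. This takes time $O(\log s)$. By Lemma 1(a), a shortest vector has bounded coefficients in that basis. Trying a fixed finite list of unimodular transformations therefore completes the solution.

Finally, run Algorithm 3 with $k=\min(s,\lceil\log_2s\rceil^2)$. By Theorem 3 it makes $O(s/\log^2s)$ steps, and we have shown that each takes time $O(\log s)$. □

## 5. Concluding Remarks

For every fixed number of variables, the knapsack problem needs asymptotically fewer arithmetic operations than the Euclidean algorithm performs in the worst case. The saving is a factor $\log s$ with operands of the customary length, and a factor $\sqrt s$ with unrestricted operands. The second bound depends essentially on unit-cost arithmetic with very long integers. Neither bound improves sequential bit complexity, which for two variables is already nearly linear [8]. The constants are large, and we do not propose the algorithms for practical use.

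Computing a greatest common divisor together with its multipliers is an instance of Problem 1 with $n=2$ and $m=1$, so it too takes $O(\sqrt s)$ operations. In the other direction, the $\Omega(\log\log s)$ lower bound of [17] for deciding coprimality applies to Problem 1. The true order of growth between these bounds remains open. We also do not know whether $o(s/\log s)$ operations suffice when operands have polynomial length.

## REFERENCES

1. BSHOUTY, N. H., MANSOUR, Y., SCHIEBER, B., AND TIWARI, P. Fast exponentiation using the truncation operation. *Comput. Complexity 2* (1992), 244–255.
2. CHOR, B., AND GOLDREICH, O. An improved parallel algorithm for integer GCD. *Algorithmica 5* (1990), 1–10.
3. CLARKSON, K. L. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM 42* (1995), 488–499.
4. DE LOERA, J. A., HEMMECKE, R., KÖPPE, M., AND WEISMANTEL, R. Integer polynomial optimization in fixed dimension. *Math. Oper. Res. 31* (2006), 147–153.
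5. DOIGNON, J.-P. Convexity in cristallographical lattices. *J. Geometry 3* (1973), 71–85.
6. EISENBRAND, F. Fast integer programming in fixed dimension. *Proc. ESA 2003*, LNCS 2832, pp. 196–207.
7. EISENBRAND, F., AND LAUE, S. A linear algorithm for integer programming in the plane. *Math. Program. 102* (2005), 249–259.
8. EISENBRAND, F., AND ROTE, G. Fast 2-variable integer programming. *Proc. IPCO 2001*, LNCS 2081, pp. 78–89.
9. FRANK, A., AND TARDOS, É. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica 7* (1987), 49–65.
10. HESSE, W., ALLENDER, E., AND BARRINGTON, D. A. M. Uniform constant-depth threshold circuits for division and iterated multiplication. *J. Comput. System Sci. 65* (2002), 695–716.
11. HIRSCHBERG, D. S., AND WONG, C. K. A polynomial-time algorithm for the knapsack problem with two variables. *J. ACM 23* (1976), 147–154.
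12. KANNAN, R., AND LOVÁSZ, L. Covering minima and lattice-point-free convex bodies. *Ann. of Math. 128* (1988), 577–602.
13. LEHMER, D. H. Euclid's algorithm for large numbers. *Amer. Math. Monthly 45* (1938), 227–233.
14. LENSTRA, H. W., JR. Integer programming with a fixed number of variables. *Math. Oper. Res. 8* (1983), 538–548.
15. LUO, J. Integer programming in deterministic singly exponential time. arXiv:2612.22721, 2026.
16. LÜRWER-BRÜGGEMEIER, K., AND ZIEGLER, M. On faster integer calculations using non-arithmetic primitives. *Proc. Unconventional Computation 2008*, LNCS 5204, pp. 111–128.
17. MANSOUR, Y., SCHIEBER, B., AND TIWARI, P. A lower bound for integer greatest common divisor computations. *J. ACM 38* (1991), 453–471.
18. MEGIDDO, N. Linear programming in linear time when the dimension is fixed. *J. ACM 31* (1984), 114–127.
19. NOVOCIN, A., STEHLÉ, D., AND VILLARD, G. An LLL-reduction algorithm with quasi-linear time complexity. *Proc. STOC 2011*, pp. 403–412.
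20. SHAMIR, A. Factoring numbers in $O(\log n)$ arithmetic steps. *Inform. Process. Lett. 8* (1979), 28–31.
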